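\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\def\R{\mathbb{R}}
\def\Inf{\mathrm{Inf}}
\def\dist{\mathrm{dist}}
\def\one{\mathbf{1}}

\title{A sharp threshold for total influence in $q$-colorings\\ on Bethe lattices of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study $q$-colorings of $b$-ary trees with some colors fixed, where $q=\lceil\alpha b\rceil$, $\alpha>1$ is a constant, and $b\to\infty$. We show that the constant $\alpha^*\approx1.763$ in the strong spatial mixing theorem of Ge and \v{S}tefankovi\v{c} is a threshold of the model. The worst-case total influence on an event at the root is bounded for $\alpha>\alpha^*$, and is $b^{\theta+o(1)}$, with an explicit $\theta>0$, for $\alpha<\alpha^*$. The same construction shows that $\alpha^*$ is optimal in the degree-independent bound of Feng, Guo, Yin, and Zhang on their influence matrix, even for graphs of large girth. We also find the threshold for contraction of boundedly many levels of the sum-product algorithm in each $\ell_p$-norm, and show that no norm makes one level contract for $\alpha$ below the known constant $\approx1.59$.
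\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a finite graph. A {\em configuration} $\sigma_U$ is a proper $q$-coloring of a set $U\subseteq V$. We call the vertices of $U$ {\em pinned} and the others {\em free}, and we write $X$ for a uniformly random proper $q$-coloring of $G$ extending $\sigma_U$. Strong spatial mixing asks that two configurations $\sigma_U,\phi_U$ give nearly the same distribution to $X_v$ whenever $v$ is far from the set $\Delta$ on which they disagree. We work with finite pieces of the Bethe lattice: a {\em $b$-ary tree} is a finite tree with root $r$ in which each vertex has at most $b$ children.

Throughout the paper $\alpha>1$ is fixed, $q=\lceil\alpha b\rceil$, and $b$ is sufficiently large. Implicit constants may depend on $\alpha$ and on other parameters declared to be fixed. Let $\alpha^*\approx1.763$ solve $\alpha^*=\exp(1/\alpha^*)$, and put
$$
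t=1/\alpha,\qquad \lambda=t+\ln t .
$$
Then $\lambda<t<1$, and $\lambda>0$ exactly when $\alpha<\alpha^*$.

Ge and \v{S}tefankovi\v{c}~\cite{GS} proved strong spatial mixing on trees for $\alpha>\alpha^*$. They showed that one level of the sum-product algorithm multiplies $\ell_1$-distances by at most $e^{\lambda}+o(1)$. The same constant appears for triangle-free graphs~\cite{GMP,GKM,FGYZ,CGSV}. On trees it was lowered to $1.59$ by Efthymiou et al.~\cite{EGHSV}, using the $\ell_2$-norm. Chen, Liu, Mani, and Moitra~\cite{CLMM} then reached $q\geq b+4$ with a potential function. A proof for $q\ge b+2$, the uniqueness threshold~\cite{J}, has been announced by D'Ambrosio (see~\cite{Dist}).

These results suggest that $\alpha^*$ is an artifact of the early proofs. We show that it is the exact threshold for another property that those proofs give, namely a bound on the total influence that does not depend on the degree.

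\begin{definition}\label{def:inf}
Given a $b$-ary tree, a configuration, a set $A\subseteq[q]$, and a free vertex $u\neq r$, let
$$
\Inf(u,A)=\max_{i,j}\big|\Pr(X_r\in A\,|\,X_u=i)-\Pr(X_r\in A\,|\,X_u=j)\big|,
$$
where $i,j$ range over the colors that $u$ can take. The {\em total influence} $I(b)$ is the supremum of $\sum_u\Inf(u,A)$ over all $b$-ary trees, configurations, and sets $A$.
\end{definition}

For $1<\alpha<\alpha^*$, define $\rho\in(0,1)$ and $\theta$ by
\begin{equation}\label{eq:rho}
\rho(1-\ln\rho)=\lambda,\qquad \theta=\frac{\rho}{1+\rho}.
\end{equation}
As $\alpha$ decreases from $\alpha^*$ to $1$, the exponent $\theta$ increases from $0$ to $1/2$.

\begin{theorem}\label{thm:main}
If $\alpha>\alpha^*$, then $I(b)=O(1)$. If $1<\alpha<\alpha^*$, then
$$
\Omega\big((b/\ln b)^{\theta}\big)\leq I(b)\leq O\big(b^{\theta}\ln^2 b\big).
$$
\end{theorem}

The first statement is essentially known~\cite{GS,FGYZ}. The growth in the second is caused by pinned vertices: without them the total influence is at most $\sum_{k\ge1}(b/(q-1))^k=O(1)$ for every $\alpha>1$. In our example each vertex has only $O(b/\ln b)$ pinned neighbors.

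Feng, Guo, Yin, and Zhang~\cite{FGYZ} define spectral independence through a matrix $\Psi$ indexed by the free vertices. Its diagonal is zero, and $\Psi(u,v)$ is the largest total variation distance between the distributions of $X_v$ under two colors of $u$. They bound the spectral radius of $\Psi$ by a constant for triangle-free graphs of maximum degree $b$ and $\alpha>\alpha^*$. No assumption on the girth allows a smaller constant than $\alpha^*$.

\begin{theorem}\label{thm:girth}
Let $1<\alpha<\alpha^*$. For every sufficiently large $b$ there are graphs of maximum degree at most $b$ and arbitrarily large girth, with configurations for which $\Psi$ has spectral radius $\Omega((b/\ln b)^{\theta})$.
\end{theorem}

In contrast, the signed influence matrix of~\cite{CGSV} has bounded largest eigenvalue for every $\alpha>1$ and large $b$~\cite[Theorem~3.1 and Lemma~4.1]{Boban}. Thus the two notions of spectral independence have different thresholds for colorings.

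We next determine how far the contraction argument of~\cite{GS} extends if one uses several levels or another norm. Let $\xi^\sigma_v$ be the message sent by $v$ under $\sigma_U$ (see Section~\ref{sec:sp}).

\begin{definition}\label{def:K}
For $k\geq1$ and $p\in[1,\infty]$, let $K_{k,p}$ be the least $K$ such that
$$
\|\xi^\sigma_r-\xi^\phi_r\|_p\leq K\max_{u:\,\dist(r,u)=k}\|\xi^\sigma_u-\xi^\phi_u\|_p
$$
for all $b$-ary trees and all configurations $\sigma_U,\phi_U$ with $\dist(r,\Delta)>k$.
\end{definition}

Clearly $K_{k+l,p}\leq K_{k,p}K_{l,p}$, so~\cite{GS} gives $K_{k,1}\leq(e^\lambda+o(1))^k$. This rate cannot be improved using $o(\ln b)$ levels.

\begin{theorem}\label{thm:l1}
If $\alpha>1$ and $1\le k=o(\ln b)$, then $K_{k,1}\geq(e^\lambda-o(1))^k$. If $1<\alpha<\alpha^*$, then the least $k$ with $K_{k,1}<1$ is $(1+o(1))\ln b/\ln(1/\lambda)$.
\end{theorem}

For $1\leq p<2$, let $\alpha_p$ be the value of $\alpha$ at which $\lambda=(p-1)(1-\ln(p-1))$, where $0\ln0=0$. Then $\alpha_1=\alpha^*$, and $\alpha_p$ decreases to $1$ as $p\to2$. For $2\leq p\leq\infty$, let $\alpha_p=1$.

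\begin{theorem}\label{thm:lp}
Fix $p\in[1,\infty]$. If $\alpha>\alpha_p$, then there is a $k$ such that $K_{k,p}\leq1/2$ for all large $b$. If $1<\alpha<\alpha_p$, then there is an $\varepsilon>0$ such that $K_{k,p}>1$ for all large $b$ and all $1\le k\leq\varepsilon\ln b$.
\end{theorem}

Finally, let $\mu=1/(\alpha-1+e^{1/(\alpha-1)})$. As a function of $\alpha\in(1,2]$, the difference $\lambda-\mu$ is decreasing, with root $\alpha^\circ\approx1.5897$. For $\alpha>\alpha^\circ$ and large $b$, one level contracts in the $\ell_2$-norm whenever $\dist(r,\Delta)\geq3$~\cite[Theorem~4 and the remark after Theorem~1]{EGHSV}. No norm does better, even if it is chosen depending on $b$.

\begin{theorem}\label{thm:any}
Fix $\alpha>1$ and $\varepsilon>0$. For all large $b$ and every $D$, there are a $b$-ary tree and configurations $\sigma_U,\phi_U$ with $\dist(r,\Delta)\geq D$ and $\xi^\sigma_r\neq\xi^\phi_r$ such that, for every norm on $\R^q$,
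$$
\|\xi^\sigma_r-\xi^\phi_r\|\geq(e^{\lambda-\mu}-\varepsilon)\max_{u:\,\dist(r,u)=1}\|\xi^\sigma_u-\xi^\phi_u\|.
$$
In particular, if $1<\alpha<\alpha^\circ$ and $b$ is large, then one level contracts in no norm.
\end{theorem}

All five proofs use the derivative of the sum-product recursion, which is the subject of the next section.

\section{The sum-product algorithm and its derivative}\label{sec:sp}

Let $\pi_v$ be the distribution of the color of $v$ in the subtree rooted at $v$, given the pinned vertices of that subtree. The message from $v$ is $\xi_v=(\one-\pi_v)/(q-1)$. Hence we may replace $\xi$ by $\pi$ in Definition~\ref{def:K} and in Theorem~\ref{thm:any}. We may also assume that the root is free.

Remove the color of each pinned vertex from the colors available to its parent, delete the pinned vertices, and keep the component of $r$. The result is a {\em list tree}: every vertex $v$ has $d_v$ children and a list $L_v\subseteq[q]$ with
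\begin{equation}\label{eq:list}
|L_v|\geq q-b+d_v.
\end{equation}
Conversely, every list tree comes from a $b$-ary tree, by attaching $q-|L_v|$ pinned leaves to each $v$. In a list tree,
\begin{equation}\label{eq:rec}
\pi_v(c)=\frac{\one[c\in L_v]}{Z_v}\prod_u(1-\pi_u(c)),\qquad Z_v=\sum_{c\in L_v}\prod_u(1-\pi_u(c)),
\end{equation}
where $u$ ranges over the children of $v$. Put
$$
\eta=\frac1{q-b}=\Theta(1/b),\qquad S_v(c)=\sum_u\pi_u(c).
$$
For arbitrary probability vectors $\pi_u$ we have $Z_v\geq\sum_{c\in L_v}(1-S_v(c))\geq q-b$, and so $\pi_v(c)\leq\eta$. Similarly, in any graph, a free vertex with at most $b$ neighbors takes each color with probability at most $\eta$.

Estimates of the following kind are standard (see~\cite{GMP,GS,EGHSV,CLMM}).

\begin{lemma}\label{lem:marg}
If the $\pi_u$ in~\eqref{eq:rec} are probability vectors with entries at most $\eta$, then
$$
d_v\,\pi_v(c)\leq\exp\big(\lambda-S_v(c)+O(1/b)\big).
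$$
\end{lemma}

\begin{proof}
For $0\le y\leq\eta$ we have $e^{-y/(1-\eta)}\leq1-y\leq e^{-y}$. By~\eqref{eq:list}, $d_v/|L_v|\leq b/q\leq t$. Since $\sum_cS_v(c)=d_v$, Jensen's inequality gives $Z_v\geq|L_v|e^{-t/(1-\eta)}$. Thus $d_v\pi_v(c)\leq t\,e^{t/(1-\eta)}e^{-S_v(c)}$.
\end{proof}

If each $\pi_u$ in~\eqref{eq:rec} moves with velocity $z_u$, then $\pi_v$ moves with velocity $z_v$, where
\begin{equation}\label{eq:der}
z_v(c)=-\pi_v(c)\big(x_v(c)-\langle\pi_v,x_v\rangle\big),\qquad x_v(c)=\sum_u\frac{z_u(c)}{1-\pi_u(c)}.
\end{equation}
An {\em input at depth $k$} assigns to each vertex $u$ at depth $k$ of a list tree a probability vector $\pi_u$ with entries at most $\eta$. Given an input and vectors $z_u\in\R^q$ at depth $k$, equations~\eqref{eq:rec} and~\eqref{eq:der} define $\pi_v$ and $z_v$ at all smaller depths. Let $\Lambda_{k,p}$ be the supremum of $\|z_r\|_p$ over all list trees, all inputs at depth $k$, and all choices with $\|z_u\|_p\leq1$ at depth $k$.

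\begin{lemma}\label{lem:lin}
\begin{itemize}
\item[(a)] Any two inputs $(\pi_u)$, $(\pi'_u)$ at depth $k$ satisfy $\|\pi_r-\pi'_r\|_p\leq\Lambda_{k,p}\max_u\|\pi_u-\pi'_u\|_p$. In particular, $K_{k,p}\leq\Lambda_{k,p}$.
\item[(b)] $I(b)\leq8\sum_{k\geq1}\Lambda_{k,1}$.
\end{itemize}
\end{lemma}

\begin{proof}
The inputs form a convex set, so the inequality in (a) follows by integrating~\eqref{eq:der} along a segment. Two configurations with $\dist(r,\Delta)>k$ give the same lists at depths less than $k$, and hence $K_{k,p}\leq\Lambda_{k,p}$.

For (b), note that vertices outside the list tree have no influence. Let $u$ be at depth $k$ in the list tree, with parent $v$. In the tree with the subtree of $u$ deleted, put $\omega(i)=\Pr(X_v\neq i)$ and $h(i)=\Pr(X_r\in A\,|\,X_v\neq i)$. There $v$ has at most $b$ neighbors, so $\omega(i)\geq1-\eta\geq1/2$. In the original tree, $h(i)=\Pr(X_r\in A\,|\,X_u=i)$ for each possible color $i$ of $u$. As a function of $\pi_u$, the mass that $\pi_r$ gives to $A$ is
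$$
H=\frac{\sum_i\pi_u(i)\omega(i)h(i)}{\langle\pi_u,\omega\rangle}.
$$
Its derivative in the direction $e_i-\pi_u$ is $\omega(i)(h(i)-H)/\langle\pi_u,\omega\rangle$. Some $i$ has $|h(i)-H|\geq\Inf(u,A)/2$. So for one of the vectors $z_u=\pm(e_i-\pi_u)/2$, which have $\ell_1$-norm at most $1$, the derivative is at least $\Inf(u,A)/8$. Making this choice at every $u$ of depth $k$, we get
$$
\frac18\sum_{u:\,\dist(r,u)=k}\Inf(u,A)\leq\sum_{c\in A}z_r(c)\leq\Lambda_{k,1}.
$$
Summing over $k$ proves (b).
\end{proof}

\section{Differences between messages can grow}

\subsection{Case of many levels}\label{sec:many}

Theorems~\ref{thm:main}, \ref{thm:l1}, and~\ref{thm:lp} will be deduced from a lower bound and a matching upper bound. For a fixed $s\in(0,t)$, let
\begin{equation}\label{eq:par}
g=e^{\lambda-s},\qquad\gamma=\frac sg=\frac{se^s}{te^t}<1,\qquad n=\Big\lfloor\frac b{\ln b}\Big\rfloor,\qquad k_s=\Big\lfloor\frac{\ln n}{\ln(1/\gamma)}\Big\rfloor-1.
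\end{equation}

\begin{lemma}\label{lem:lower}
Fix $s\in(0,t)$. Uniformly in $1\leq k\leq k_s$ and $p\in[1,\infty]$,
$$
I(b)=\Omega(g^k)\qquad\mbox{and}\qquad K_{k,p}=\Omega(q^{1/p-1}g^k).
$$
\end{lemma}

For $s\in[0,1]$, let
$$
R(s)=\big(e^{\lambda-s}s^s\big)^{1/(1+s)},\qquad\overline R(s)=\max\{R(s),R(1)\}.
$$
Note that $R(0)=e^\lambda$ and $R(1)=e^{(\lambda-1)/2}<1$.

\begin{lemma}\label{lem:upper}
There is a constant $C=C(\alpha)$ such that, for all $k\geq1$,
\begin{align}
\Lambda_{k,1}&\leq Ck\,b^{s/(1+s)}\big(e^{C/b}\,\overline R(s)\big)^k&&\mbox{for all }s\in[0,1],\label{eq:up1}\\
\Lambda_{k,p}&\leq Ck\,\big(e^{C/b}\,\overline R(\min\{p-1,1\})\big)^k&&\mbox{for all }p\in[1,\infty].\label{eq:upp}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\alpha>\alpha^*$, then $\overline R(0)<1$, and the claim follows from Lemma~\ref{lem:lin} and~\eqref{eq:up1} with $s=0$.

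Let $1<\alpha<\alpha^*$. By~\eqref{eq:up1} with $s=1$, there is a constant $C'$ for which $\sum_{k>C'\ln b}\Lambda_{k,1}=O(1)$. By~\eqref{eq:rho} we have $R(\rho)=1$, so~\eqref{eq:up1} with $s=\rho$ gives $\Lambda_{k,1}=O(kb^\theta)$ for $k\leq C'\ln b$. Lemma~\ref{lem:lin} now gives the upper bound.

For the lower bound, note that $\rho<\lambda<t$. With $s=\rho$ we have $g=\rho^{-\rho}$ and $1/\gamma=\rho^{-(1+\rho)}$. Hence $g=\gamma^{-\theta}$ and
\begin{equation}\label{eq:peak}
g^{k_\rho}=\Theta(n^\theta).
\end{equation}
It remains to apply Lemma~\ref{lem:lower} with $k=k_\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Fix $s\in(0,t)$. Every $k\leq k_s$ has a multiple $mk\in[k_s/2,k_s]$, and $K_{k,1}^m\geq K_{mk,1}=\Omega(g^{mk})$. Hence
\begin{equation}\label{eq:root}
K_{k,1}^{1/k}\geq e^{\lambda-s}-o(1)\qquad\mbox{uniformly for }1\le k\leq k_s=\frac{(1+o(1))\ln b}{\lambda-s-\ln s}.
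\end{equation}
Taking $s$ arbitrarily small proves the first statement.

Now let $\lambda>0$ and fix $\varepsilon>0$. Taking $s$ slightly below $\lambda$ in~\eqref{eq:root} shows that $K_{k,1}>1$ for all $k\leq(1-\varepsilon)\ln b/\ln(1/\lambda)$. In the other direction, $R(\lambda)=\lambda^{\lambda/(1+\lambda)}\geq R(1)$, because $2\ln\lambda\geq\lambda-1/\lambda$ on $(0,1]$. For $k=\lceil(1+\varepsilon)\ln b/\ln(1/\lambda)\rceil$, Lemma~\ref{lem:lin} and~\eqref{eq:up1} with $s=\lambda$ therefore give $K_{k,1}\leq O(k)\,(b\lambda^k)^{\lambda/(1+\lambda)}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
If $\alpha>\alpha_p$, then $\overline R(\min\{p-1,1\})<1$, and we use Lemma~\ref{lem:lin} and~\eqref{eq:upp}. If $1<\alpha<\alpha_p$, then $\rho>p-1$, that is, $\theta>1-1/p$. Take $s=\rho$ and a small $\varepsilon>0$. Every $k\leq\varepsilon\ln b$ has a positive multiple $mk\in[k_\rho-\varepsilon\ln b,k_\rho]$. By Lemma~\ref{lem:lower} and~\eqref{eq:peak},
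$$
K_{k,p}^m\geq K_{mk,p}\geq b^{\,\theta-(1-1/p)-\varepsilon\ln g-o(1)},
$$
which exceeds $1$ if $\varepsilon$ is small enough.
\end{proof}

We now give the construction behind Lemma~\ref{lem:lower}. A color that is missing from the lists of most children is unusually likely at their parent, and so it transmits influence well. Any one such color is available along few paths, but with many such colors a constant fraction of all paths have one.

Fix $s\in(0,t)$ and $1\leq k\leq k_s$, and let $d=b-2n-1$. Call the colors in $[2n]$ {\em special} and the others {\em ordinary}. Group the special colors into {\em pairs} $\{2i-1,2i\}$, $i\in[n]$. A {\em random list} contains all ordinary colors, and contains each pair independently with probability $\gamma$. Different vertices receive independent lists. Condition~\eqref{eq:list} holds whenever $d_v\leq d+1$. By symmetry, each $\pi_v$ is constant on each pair and constant on the ordinary colors.

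\begin{lemma}\label{lem:boost}
Let $T$ be a rooted tree whose leaves all have the same depth, greater than $k+\lceil\ln b\rceil$, and whose other vertices have $d$ or $d+1$ children. Give $T$ random lists. With probability $1-o(1)$,
$$
b\,\pi_v(c)=g+O(1/\ln b)
$$
for all $v$ of depth at most $k$ and all special $c\in L_v$. Both error terms are uniform in $T$ and $k$.
\end{lemma}

\begin{proof}
Let $\varepsilon=1/\ln b$ and $h=\lceil\ln b\rceil$. For a given non-leaf $v$ and a given pair, Hoeffding's inequality shows that the number of children whose lists contain the pair is within $\varepsilon b$ of $\gamma d_v$, except with probability $2\exp(-2b/\ln^2b)$. There are $\exp(O(\ln^2b))$ choices of a pair and a vertex of depth at most $k+h$. So with probability $1-o(1)$ all of these numbers are $\gamma b(1+O(\varepsilon))$. Assume that this happens.

The special colors have total mass at most $2n\eta=O(\varepsilon)$ under every $\pi_u$. Hence $\pi_u(c)=(1+O(\varepsilon))/q$ for ordinary $c$, and $S_v(c)=t+O(\varepsilon)$ for ordinary $c$ and every non-leaf $v$. For every color, $\prod_u(1-\pi_u(c))=\exp(-S_v(c)+O(1/b))$. It follows that $Z_v=qe^{-t}(1+O(\varepsilon))$, and so
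\begin{equation}\label{eq:approx}
b\,\pi_v(c)=e^{\lambda-S_v(c)}(1+O(\varepsilon))\qquad\mbox{for every non-leaf $v$ and }c\in L_v.
\end{equation}

Let $F(y)=\gamma e^{\lambda-y}=se^{s-y}$. Let $m_j$ and $M_j$ be the minimum and the maximum of $S_v(c)$ over all $v$ of depth $j$ and all special $c$. Summing~\eqref{eq:approx} over the children whose lists contain $c$, we obtain, for $j<k+h$,
$$
F(M_{j+1})-O(\varepsilon)\leq m_j\leq M_j\leq F(m_{j+1})+O(\varepsilon).
$$
Applying this twice gives, for $j+2\leq k+h$,
$$
F(F(m_{j+2}))-O(\varepsilon)\leq m_j\leq M_j\leq F(F(M_{j+2}))+O(\varepsilon).
$$
We have $F(s)=s$ and
$$
0\le(F\circ F)'(y)=se^s\,F(y)e^{-F(y)}\leq se^{s-1}=:\kappa<1.
$$
Thus $D_j=\max\{M_j-s,\,s-m_j\}$ satisfies $D_j\leq\kappa D_{j+2}+O(\varepsilon)$. Also $D_j\leq b\eta+1=O(1)$ for all $j$. Hence $D_j=O(\varepsilon+\kappa^{h/2})=O(\varepsilon)$ for $j\leq k$, and~\eqref{eq:approx} finishes the proof.
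\end{proof}

Let $P=(v_0,\ldots,v_k)$ be a path from the root of such a tree $T$, and let $\{c,c'\}$ be a pair. Given that its parent has color $i$, a vertex $v$ has color $j\neq i$ with probability $\pi_v(j)/(1-\pi_v(i))$. Hence $P$ uses only the colors $c,c'$ with probability $2w(P,c)$, where
\begin{equation}\label{eq:w}
w(P,c)=\pi_{v_0}(c)\prod_{i=1}^k\frac{\pi_{v_i}(c)}{1-\pi_{v_i}(c)}.
\end{equation}
Since $n\gamma^{k+1}\geq1$, some pair lies in all the lists along $P$ with probability at least $1-1/e$. Since $k=O(\ln b)$, Lemma~\ref{lem:boost} gives a constant $c_0>0$ such that, for each $P$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
w(P,c)\geq c_0(g/b)^{k+1}\qquad\mbox{for some special color }c.
\end{equation}
We call $P$ {\em good} if~\eqref{eq:good} holds. We also have $d^k=\Omega(b^k)$, and therefore
\begin{equation}\label{eq:count}
d^k\cdot\frac{c_0(g/b)^{k+1}}{\eta}=\Omega(g^k).
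\end{equation}

Good paths carry influence by the usual Kempe chain argument.

\begin{claim}\label{clm:kempe}
Let $X$ be a uniformly random list coloring of a bipartite graph in which every list contains both or neither of $c,c'$. Let $P$ be a path with ends $u$ and $v$, and let $0<\Pr(X_u=c)\leq\eta$. Then the distributions of $X_v$ given $X_u=c$ and given $X_u=c'$ agree outside $\{c,c'\}$, and their values at $c$ differ by at least $\Pr(P\mbox{ uses only }c,c')/(2\eta)$.
\end{claim}

\begin{proof}
Let $\mathcal C$ be the component of $u$ in the subgraph induced by the vertices colored $c$ or $c'$. Exchanging the two colors on $\mathcal C$ is a bijection from the colorings with $X_u=c$ to those with $X_u=c'$. It changes $X_v$ exactly when $v\in\mathcal C$. As the graph is bipartite, this change always goes in the same direction. So the values at $c$ differ by $\Pr(v\in\mathcal C\,|\,X_u=c)$. Finally, $v\in\mathcal C$ whenever $P$ uses only $c,c'$, and half of these colorings have $X_u=c$.
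\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $T$ be a complete $d$-ary tree as in Lemma~\ref{lem:boost}. By averaging, we can fix lists for which at least $d^k/2$ of the paths from the root to depth $k$ are good. For the end $u$ of a good path $P$, choose an odd color $c_u$ satisfying~\eqref{eq:good}, and put $c'_u=c_u+1$ and $w_u=w(P,c_u)$. Sums over $u$ below range over these ends. By~\eqref{eq:count},
$$
W:=\sum_uw_u/\eta=\Omega(g^k).
$$
Realize the lists by pinned leaves. Every vertex then has at most $d+1+2n=b$ neighbors. Let $A$ be the set of odd special colors. Claim~\ref{clm:kempe} gives $\Inf(u,A)\geq w_u/\eta$, and so $I(b)\geq W$.

To bound $K_{k,p}$, we attach a {\em probe} to each $u$. This is a path of $\ell$ free vertices, $\ell$ even, whose first vertex is a new child of $u$. Its last vertex has one pinned child, colored $c_u$ in $\sigma$ and $c'_u$ in $\phi$. The two configurations agree on all other pinned vertices, and the tree is still $b$-ary.

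Let $\delta=(q-1)^{-\ell}$. By~\eqref{eq:rec}, the first vertex of the probe has distribution $\one/q+\delta(e_c-\one/q)$, where $c$ is the pinned color. A child with the uniform distribution has no effect in~\eqref{eq:rec}. So as $\ell\to\infty$ with $b$ fixed, we have $\pi^\sigma_v-\pi^\phi_v=\delta z_v+O(\delta^2)$ for $v\in T$. Here $z_v$ is computed by~\eqref{eq:der} from the original distributions $\pi_v$, starting with $e_{c_u}-e_{c'_u}$ at the first vertex of each probe.

By induction, each $x_v$ in~\eqref{eq:der} vanishes on the ordinary colors and takes opposite values on the two colors of each pair. Therefore $\langle\pi_v,x_v\rangle=0$, and
$$
z_u=-\frac q{q-1}\,\pi_u(c_u)\,(e_{c_u}-e_{c'_u}),\qquad z_r=(-1)^{k+1}\frac q{q-1}\sum_uw_u\,(e_{c_u}-e_{c'_u}).
$$
The other vertices at depth $k$ send the same message under $\sigma$ and $\phi$. Every $c_u$ is odd, so no terms of $z_r$ cancel, and $\|z_r\|_1\geq W\max_u\|z_u\|_1$. We use $\|z_r\|_p\geq q^{1/p-1}\|z_r\|_1$ and $\|z_u\|_p\leq\|z_u\|_1$, and let $\ell\to\infty$, to obtain $K_{k,p}\geq q^{1/p-1}W$.
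\end{proof}

We turn to Lemma~\ref{lem:upper}. For $s\in[0,1]$ and a vector $a$ vanishing outside the support of $\pi_v$, let
$$
N_s(a;v)=\Big(\sum_c\frac{|a(c)|^{1+s}}{\pi_v(c)^s}\Big)^{1/(1+s)}.
$$
Here and below, terms with $\pi_v(c)=0$ are read as $0$. This is the $L^{1+s}(\pi_v)$-norm of $a/\pi_v$, so
\begin{equation}\label{eq:norms}
\|a\|_1\leq N_s(a;v)\leq N_1(a;v),\qquad\|a\|_{1+s}\leq\eta^{s/(1+s)}N_s(a;v).
\end{equation}
The norm $N_1$ is, up to lower-order terms, the one given by the potential function of~\cite{CLMM}. Tuning the exponent in H\"older's inequality is an idea used for the hard-core model in~\cite{SSSY}.

For vectors $a_u$ at the children of $v$, and for a single vector $y$, define
$$
(M_va)(c)=\pi_v(c)\sum_u\frac{a_u(c)}{1-\pi_u(c)},\qquad Q_vy=y-\Big(\sum_cy(c)\Big)\pi_v.
$$
Then~\eqref{eq:der} reads $z_v=-Q_vM_vz$. A variance is at most a second moment, so $Q_v$ does not increase $N_1$. It can increase $N_s$ for $s<1$, and for this reason we will measure the terms that $Q_v$ creates separately, in $N_1$.

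\begin{claim}\label{clm:holder}
There is a constant $C_0=C_0(\alpha)$ such that the following holds with $R_s=e^{C_0/b}R(s)$. If $d_v\geq1$ and each $a_u$ vanishes outside the support of $\pi_u$, then for every color $c$,
\begin{equation}\label{eq:point}
\frac{|(M_va)(c)|^{1+s}}{\pi_v(c)^s}\leq\frac{R_s^{1+s}}{d_v}\sum_u\frac{|a_u(c)|^{1+s}}{\pi_u(c)^s}.
\end{equation}
In particular, $N_s(M_va;v)\leq R_s\max_uN_s(a_u;u)$.
\end{claim}

\begin{proof}
By H\"older's inequality, the left-hand side of~\eqref{eq:point} is at most
$$
(1-\eta)^{-2}\,\pi_v(c)\,S_v(c)^s\sum_u\frac{|a_u(c)|^{1+s}}{\pi_u(c)^s}.
$$
Now use Lemma~\ref{lem:marg} and the bound $e^{-S}S^s\leq e^{-s}s^s$ for $S\geq0$. The last statement follows by summing over $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
At depths less than $k$, each $z_v$ vanishes outside the support of $\pi_v$, and $z_v=0$ if $v$ has no children. We consider two cases.

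\medskip\noindent{\em Case $p=1+s\leq2$.} Assume that $\|z_u\|_{1+s}\leq1$ at depth $k$. For $v$ at depth $k-1$,
$$
N_s(z_v;v)\leq2\Big(\sum_c\pi_v(c)|x_v(c)|^{1+s}\Big)^{1/(1+s)}\leq\frac{2\eta^{1/(1+s)}b}{1-\eta}=O(b^{s/(1+s)}).
$$
We write $z_v=a_v+y_v$ as follows. At depth $k-1$, let $a_v=z_v$ and $y_v=0$. At smaller depths, let
$$
a_v=-M_va,\qquad y_v=-Q_vM_vy-\Big(\sum_ca_v(c)\Big)\pi_v.
$$
Let $A_j$ and $Y_j$ be the maxima of $N_s(a_v;v)$ and $N_1(y_v;v)$ at depth $k-j$. Since $N_1(\pi_v;v)=1$, Claim~\ref{clm:holder} and~\eqref{eq:norms} give
$$
A_j\leq R_sA_{j-1},\qquad Y_j\leq R_1Y_{j-1}+A_j\qquad(2\le j\le k).
$$
As $Y_1=0$, we obtain
$$
N_s(z_r;r)\leq A_k+Y_k\leq k\max\{R_s,R_1\}^{k-1}\cdot O(b^{s/(1+s)}).
$$
The last inequality in~\eqref{eq:norms} now gives~\eqref{eq:upp} for $p\leq2$. The first gives~\eqref{eq:up1}, because $\|z_u\|_1\leq1$ implies $\|z_u\|_{1+s}\leq1$.

\medskip\noindent{\em Case $p>2$.} Assume that $\|z_u\|_p\leq1$ at depth $k$. Let $B_j$ and $E_j$ be the maxima of $\|z_v/\sqrt{\pi_v}\|_p$ and $N_1(z_v;v)=\|z_v/\sqrt{\pi_v}\|_2$ at depth $k-j$. We have $\|\sqrt{\pi_v}\|_p\leq\eta^{1/2-1/p}$ and $|\langle\pi_v,x_v\rangle|\leq\eta^{1/p}\|x_v\|_p$. Hence $B_1\leq2\sqrt\eta\,b/(1-\eta)$. By Claim~\ref{clm:holder},
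$$
E_j\leq R_1^{j-1}E_1\leq R_1^{j-1}q^{1/2-1/p}B_1.
$$
Let $v$ be at depth $k-j$, $j\geq2$. Inequality~\eqref{eq:point} with $s=1$ and the triangle inequality in $\ell_{p/2}$ give $\|M_vz/\sqrt{\pi_v}\|_p\leq R_1B_{j-1}$. Moreover, $|\sum_c(M_vz)(c)|\leq N_1(M_vz;v)\leq R_1E_{j-1}$. Therefore
$$
B_j\leq R_1B_{j-1}+(q\eta)^{1/2-1/p}R_1^{j-1}B_1.
$$
Since $q\eta=O(1)$, we conclude that $\|z_r\|_p\leq\sqrt\eta\,B_k=O(kR_1^k)$.
\end{proof}

\subsection{Case of graphs with large girth}

The random lists of Section~\ref{sec:many} do not single out a root. On a regular graph they therefore create large influence at many vertices at once.

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Use the parameters~\eqref{eq:par} with $s=\rho$, and let $k=k_\rho$ and $d=b-2n-1$. Let $m$ be any integer that is sufficiently large in terms of $b$. Let $H$ be a finite $(d+1)$-regular bipartite graph of girth greater than $2m+1$. Regular graphs of any degree and arbitrarily large girth exist~\cite{ES}, and we can take a bipartite double cover. Give $H$ random lists, and realize them by pinned vertices of degree one. The resulting graph has the same girth as $H$ and maximum degree at most $b$.

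The ball of radius $m$ around a vertex $v$ of $H$ induces a list tree $T_v$ rooted at $v$, to which Lemma~\ref{lem:boost} applies. Call an ordered pair $(v,u)$ at distance $k$ good if the path from $v$ to $u$ is good in $T_v$. Fix lists for which at least half of these ordered pairs are good.

Let $(v,u)$ be good, with path $P=(v_0,\ldots,v_k)$ and pair $\{c,c'\}$. Condition on the colors of all vertices outside $T_v$. This only shortens the lists at depth $m$, and~\eqref{eq:list} remains true. By Lemma~\ref{lem:lin}(a), each $\pi_{v_i}$ changes by at most $2\Lambda_{m-i,1}$ in the $\ell_1$-norm. By~\eqref{eq:up1} with $s=1$, this bound tends to $0$ as $m\to\infty$.

The conditional probability that $P$ receives the proper coloring $(j_0,\ldots,j_k)$ is
$$
\pi_{v_0}(j_0)\prod_{i=1}^k\frac{\pi_{v_i}(j_i)}{1-\pi_{v_i}(j_{i-1})},
$$
evaluated at the changed distributions. This is a uniformly continuous function of entries in $[0,\eta]$. So for large $m$, by~\eqref{eq:w} and~\eqref{eq:good}, the path $P$ uses only $c,c'$ with probability at least $c_0(g/b)^{k+1}$. This holds under every conditioning, and hence also without conditioning. Applying Claim~\ref{clm:kempe} from each end of $P$, we get
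$$
\min\{\Psi(u,v),\Psi(v,u)\}\geq\beta:=\frac{c_0(g/b)^{k+1}}{2\eta}.
$$

Let $B(u,v)=\beta$ if $(u,v)$ or $(v,u)$ is good, and $B(u,v)=0$ otherwise. Then $0\leq B\leq\Psi$ entrywise, so the spectral radius of $\Psi$ is at least that of $B$. The matrix $B$ is symmetric, so its spectral radius is at least its average row sum, which is at least $\beta d^k/2$. By~\eqref{eq:count} and~\eqref{eq:peak}, this is $\Omega(n^\theta)$.
\end{proof}

\subsection{Case of one level and an arbitrary norm}

To treat all norms at once, we make all differences of messages parallel to one vector. The subtrees that we use below the children of the root are modeled on the extreme case of the marginal bound in~\cite[Lemma~13]{EGHSV}.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $J_1,\ldots,J_b$ be independent, uniformly random subsets of $[q]$ of size $q-b$ containing $\{1,2\}$. Consider the following list tree. The root $r$ has children $u_1,\ldots,u_b$, and all of these vertices have the list $[q]$. Each $u_i$ has $b-1$ children, which are leaves with the list $J_i$. Let $a=(1-\eta)^{b-1}$, so that $a\to e^{-1/(\alpha-1)}$. By~\eqref{eq:rec},
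$$
\pi_{u_i}(1)=\pi_{u_i}(2)=y:=\frac a{b+(q-b)a},\qquad\mbox{and hence}\qquad S_r(1)=by\to\mu.
$$
For $c\geq3$, the variables $\pi_{u_i}(c)$, $i\in[b]$, are independent, lie in $[0,\eta]$, and have mean $(1-2y)/(q-2)$. By Hoeffding's inequality, $S_r(c)$ is within $b^{-1/3}$ of its mean except with probability $\exp(-\Omega(b^{1/3}))$. So we can fix the sets $J_i$ in such a way that $S_r(c)=t+o(1)$ uniformly for $c\geq3$. Then $Z_r=qe^{-t}(1+o(1))$, and
\begin{equation}\label{eq:one}
b\,\pi_r(1)=b\,\pi_r(2)\to e^{\lambda-\mu}.
\end{equation}

Realize the lists by pinned leaves, none of which has color $1$ or $2$. Attach to each $u_i$ a probe of length $\ell$, as in the proof of Lemma~\ref{lem:lower}, whose pinned vertex has color $1$ in $\sigma$ and color $2$ in $\phi$. Exchanging the colors $1$ and $2$ turns $\sigma$ into $\phi$. So every difference $\pi^\sigma_v-\pi^\phi_v$ is a multiple of $e_1-e_2$, and the ratio
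$$
\frac{\|\pi^\sigma_r-\pi^\phi_r\|}{\max_i\|\pi^\sigma_{u_i}-\pi^\phi_{u_i}\|}
$$
is the same for all norms. As before, $\pi^\sigma_v-\pi^\phi_v=\delta z_v+O(\delta^2)$ with $\delta=(q-1)^{-\ell}$, where now
$$
z_{u_i}=-\frac{qy}{q-1}(e_1-e_2),\qquad z_r=-\frac{b\,\pi_r(1)}{1-y}\,z_{u_1}\neq0.
$$
As $\ell\to\infty$, the ratio tends to $b\pi_r(1)/(1-y)$. By~\eqref{eq:one}, this limit exceeds $e^{\lambda-\mu}-\varepsilon$ for large $b$. Any sufficiently large even $\ell\geq D$ gives the required configurations.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Boban}
M.~Boban, X.~Chen, W.~Feng, H.~Guo, J.~Liu, K.~Liu, X.~Yang, and X.~Zhang.
Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold.
arXiv:2612.26738, 2026.

\bibitem{CGSV}
Z.~Chen, A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda.
Rapid mixing for colorings via spectral independence.
In {\em SODA}, 2021. arXiv:2007.08058.

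\bibitem{CLMM}
Z.~Chen, K.~Liu, N.~Mani, and A.~Moitra.
Strong spatial mixing for colorings on trees and its algorithmic applications.
In {\em FOCS}, 2023.

\bibitem{EGHSV}
C.~Efthymiou, A.~Galanis, T.~P. Hayes, D.~\v{S}tefankovi\v{c}, and E.~Vigoda.
Improved strong spatial mixing for colorings on trees.
In {\em APPROX/RANDOM}, 2019. arXiv:1909.07059.

\bibitem{ES}
P.~Erd\H{o}s and H.~Sachs.
Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl.
{\em Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257, 1963.

\bibitem{FGYZ}
W.~Feng, H.~Guo, Y.~Yin, and C.~Zhang.
Rapid mixing from spectral independence beyond the Boolean domain.
In {\em SODA}, 2021. arXiv:2007.08091.

\bibitem{GKM}
D.~Gamarnik, D.~Katz, and S.~Misra.
Strong spatial mixing for list coloring of graphs.
arXiv:1207.1223, 2012.

\bibitem{GS}
Q.~Ge and D.~\v{S}tefankovi\v{c}.
Strong spatial mixing of $q$-colorings on Bethe lattices.
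arXiv:1102.2886, 2011.

\bibitem{GMP}
L.~A. Goldberg, R.~Martin, and M.~Paterson.
Strong spatial mixing with fewer colors for lattice graphs.
{\em SIAM J. Comput.}, 35(2):486--517, 2005.

\bibitem{J}
J.~Jonasson.
Uniqueness of uniform random colorings of regular trees.
{\em Statist. Probab. Lett.}, 57(3):243--248, 2002.

\bibitem{SSSY}
A.~Sinclair, P.~Srivastava, D.~\v{S}tefankovi\v{c}, and Y.~Yin.
Spatial mixing and the connective constant: optimal bounds.
{\em Probab. Theory Related Fields}, 168:153--197, 2017.

\bibitem{Dist}
Optimal distributed exact sampling of colorings of trees.
Preprint, arXiv:2612.40918.

\end{thebibliography}

\end{document}
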